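\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bR{\mathbb{R}}
\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cN{\mathcal{N}}
\def\fm{\mathfrak{m}}
\def\va{\mathbf{a}}
\def\vc{\mathbf{c}}
\def\vd{\mathbf{d}}
\def\tG{\widetilde{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Sharp Efficiency Bound for Trajectory Fitting\\ in Diagonalizable SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

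\begin{document}
\maketitle

{\small
\noindent\textsc{Abstract:}
We determine the best accuracy of trajectory fitting estimators of the drift coefficient in a linear, diagonalizable, parabolic SPDE with additive noise. The first $N$ Fourier modes are observed on a fixed time interval, and the eigenvalues satisfy a mild growth condition. Each mode may be fitted through a bounded number of its own functions, taken from a regularity class that contains all polynomials of bounded degree. For every deterministic initial condition we prove a local asymptotic minimax bound with an explicit constant. Two polynomials per mode and a bias correction, tuned to the point of localization, attain it up to an arbitrarily small loss. When the initial condition carries a vanishing share of the Fisher information, the best efficiency in this class is $5/6$ with one function per mode. With two or more functions it rises from $5/6$ to $8/9$ as the initial condition becomes rougher relative to the noise.

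\smallskip
\noindent\textsc{Keywords:} stochastic partial differential equations, trajectory fitting, local asymptotic minimax bound, asymptotic efficiency, rough initial data

\smallskip
\noindent\textsc{MSC2020:} 60H15, 62F12, 62M05
}

\section{Introduction}

This paper concerns the limits of trajectory fitting as a way to estimate the drift coefficient $\theta$ of a linear parabolic stochastic partial differential equation (SPDE) with additive noise. The data are the Fourier modes $u_1,\dots,u_N$ of one solution on $[0,T]$, with $T$ fixed and $N\to\infty$. The benchmark in this setting is the maximum likelihood estimator (MLE), whose efficiency goes back to Huebner and Rozovskii \cite{HR}; see the survey \cite{C}. A trajectory fitting estimator (TFE) instead chooses a function $F$ and fits $F(u_k(t))$, by least squares, to the drift part of its It\^o expansion. The method is due to Kutoyants, and for ergodic diffusions we refer to \cite{DK,K}. Cialenco, Gong and Huang \cite{CGH} brought it to SPDEs. They took $F(y)=y^2$, proved consistency and asymptotic normality after removal of a deterministic bias, and observed that their conditions do not involve the regularity of the initial data.

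Their estimator is not efficient. For the heat equation with white noise in dimension $d\geq2$, their variance formula gives efficiency $\frac56(1-4/d^2)$ relative to the MLE. Some of the loss comes from the relative weights of the modes, and K\v{r}\'i\v{z} \cite{Kr} showed, for minimum contrast estimators, how much reweighting can gain. We ask what remains after the method has been optimized. Every mode may have its own weight and its own $\bR^p$-valued function, both depending on $N$, and a monotone bias correction may be applied. The functions must satisfy a scale-free moment condition, which holds for all polynomials of bounded degree.

The answer depends on the initial data. Let $\mu_k=\theta\nu_k+\rho_k$ be the damping rate of the $k$-th mode, let $\sigma_k$ be its noise level, and put $r_k=u_k^2(0)/(\sigma_k^2T)$. Asymptotically, this mode has Fisher information $\frac{T\nu_k^2}{2\mu_k}(r_k+1)$. Under a growth condition on the eigenvalues, we show that the part available to trajectory fitting with $p\geq2$ is exactly
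\[
\frac{T\nu_k^2}{2\mu_k}\left(r_k+\frac56+\frac1{18}\cdot\frac{\mu_kTr_k^2}{\mu_kTr_k^2+128}\right).
\]
The likelihood starts to feel the initial condition when $r_k$ is of order one. The best TFE feels it much earlier, at $r_k\asymp\mu_k^{-1/2}$, and between these two thresholds its efficiency is $8/9$. The relaxation of $u_k(0)$ acts as a jump of the fitted trajectory at time zero. This jump carries almost no information, but it changes the weight that least squares gives to all later times. Two functions are needed to exploit it: for $p=1$ and $r_k\to0$, the best efficiency stays at $5/6$.

The factor $5/6$ for the square function is implicit in \cite{CGH}. We know of no earlier minimax bound over the fitted functions, or of any earlier account of the transition to $8/9$. The lower bounds for SPDEs in \cite{AR,HT,PR} apply to all estimators, so they cannot detect a loss specific to one method. Our proof draws on three classical ideas: Godambe's information of an estimating function \cite{G}, Bhattacharyya's second order variance bound \cite{B}, and the passage from one-sided tests to concentration bounds, as in Pfanzagl \cite{Pf}. We do not treat fitted functions that depend on time or couple different modes, and we do not know whether the moment condition can be removed.

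Section~\ref{sec:setup} describes the model and the estimators. Section~\ref{sec:main} contains the lower bound (Theorem~\ref{thm:lower}) and the matching construction (Theorem~\ref{thm:upper}). Two heat equations are worked out in Section~\ref{sec:ex}. The estimates for a single mode are proved in the Appendix.

\section{Setup and auxiliary results}\label{sec:setup}

In a separable Hilbert space $H$, consider
\begin{equation}\label{eq:spde}
du(t)+(\theta\cA_1+\cA_0)u(t)\,dt=\sum_{k\geq1}\sigma_ke_k\,dw_k(t),\qquad u(0)=u_0.
\end{equation}
Here $u_0\in H$ is deterministic, $\{e_k\}$ is an orthonormal basis, the $w_k$ are independent Brownian motions, and the $\sigma_k>0$ are known. The choice in \cite{CGH} is $\sigma_k=\sigma\lambda_k^{-\gamma}$. We fix an interior point $\theta$ of the parameter set, and assume the following.
\begin{itemize}
\item[(i)] $\cA_1e_k=\nu_ke_k$ and $\cA_0e_k=\rho_ke_k$, with $\nu_k>0$.
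\item[(ii)] The numbers $\mu_k:=\theta\nu_k+\rho_k$ satisfy $\nu_k\leq c_0\mu_k$ for some $c_0>0$.
\item[(iii)] The numbers $\omega_k:=\nu_k^2/\mu_k$ tend to infinity, and $\max_{k\leq N}\omega_k=o(\sum_{k\leq N}\omega_k)$.
\end{itemize}
These assumptions imply $\mu_k\to\infty$. Conditions (ii) and (iii) hold, for instance, if $\mu_k>0$ and $\mu_k\asymp\nu_k\asymp k^a$ with $a>0$. The modes $u_k=(u,e_k)_H$ are independent and solve $du_k=-\mu_ku_k\,dt+\sigma_k\,dw_k$. Expectations, standard deviations $\sd(\cdot)$ and the norms $\|\cdot\|_q$ of $L^q(\Omega)$ refer to $\bP_\theta$ unless another law is shown. We write $\cN$ for a standard normal variable and $\fm$ for its law.

Put
\begin{equation}\label{eq:par}
n_k:=\mu_kT,\qquad r_k:=\frac{u_k^2(0)}{\sigma_k^2T},\qquad \kappa_k:=n_kr_k^2,\qquad \chi_k:=\frac{\kappa_k}{\kappa_k+128},
\end{equation}
and
\begin{equation}\label{eq:IJ}
I_N:=\frac T2\sum_{k=1}^N\omega_k(r_k+1),\qquad
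J_N:=\frac T2\sum_{k=1}^N\omega_k\Big(r_k+\frac56+\frac{\chi_k}{18}\Big).
\end{equation}
We call the initial condition \emph{uninformative} if $\sum_{k\leq N}\omega_kr_k=o(\sum_{k\leq N}\omega_k)$.

When only one mode is involved we drop the index $k$. With $\bar\sigma:=\sigma/\sqrt{2\mu}$, the process $X_t:=u(t/\mu)/\bar\sigma$ solves
\begin{equation}\label{eq:X}
dX_t=-X_t\,dt+\sqrt2\,dB_t,\qquad t\in[0,n],\qquad X_0=x,\qquad x^2=2nr,
\end{equation}
for a Brownian motion $B$. For a scalar or vector function $g\in C^1$, let $g^*(z):=|g(z)|+(1+|z|)|g'(z)|$ and
\[
M^g_t:=\sqrt2\int_0^tg(X_v)\,dB_v,\qquad G^g_t:=\int_0^tX_vg(X_v)\,dv,\qquad \tG^g_t:=G^g_t-\bE G^g_t.
\]
For $q\geq2$ and $t'\leq t$,
\begin{equation}\label{eq:basic}
\|M^g_t-M^g_{t'}\|_q^2+\|\tG^g_t-\tG^g_{t'}\|_q^2\leq C_q\int_{t'}^t\|g^*(X_v)\|_q^2\,dv.
\end{equation}
For $M^g$ this follows from the Burkholder--Davis--Gundy and Minkowski inequalities. For $\tG^g$, apply the same inequalities to the Clark--Ocone representation. The Malliavin derivative of $X_vg(X_v)$ at time $v'\leq v$ is bounded by $\sqrt2e^{v'-v}g^*(X_v)$, so Young's convolution inequality gives \eqref{eq:basic}.

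Let $S:=2^{-1/2}\int_0^nX_t\,dB_t$. The score of the $k$-th mode is $-(\nu_k/\mu_k)S_k$. We have $\|S_k\|_4\leq C\|S_k\|_2$ and $\Var S_k\sim n_k(1+r_k)/2$, so the Fisher information of the first $N$ modes is equivalent to $I_N$.

\begin{lemma}\label{lem:lan}
Let $\mathcal S_N$ be the score of a subset of the first $N$ modes. If $\delta_N=O(I_N^{-1/2})$ and $\delta_N^2\Var\mathcal S_N\to\iota$, then $\delta_N\mathcal S_N$ converges in law to $\sqrt\iota\,\cN$, and the log-likelihood ratio of $\theta+\delta_N$ to $\theta$ for these modes is $\delta_N\mathcal S_N-\iota/2+o_{\bP}(1)$. In particular, the two sequences of laws are contiguous.
\end{lemma}

\begin{proof}
The score is the terminal value of a continuous martingale on $[0,T]$. By Girsanov's theorem the log-likelihood ratio is $\delta_N\mathcal S_N-\frac12\delta_N^2\langle\mathcal S_N\rangle$. By (ii) and \eqref{eq:basic} with $g(z)=z$, we have $\Var\langle\mathcal S_N\rangle=O(I_N)$. Hence $\delta_N^2\langle\mathcal S_N\rangle\to\iota$ in probability, and the martingale central limit theorem applies.
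\end{proof}

\subsection{The class of estimators}

Fix $p\geq1$ and deterministic functions $F_k=F_{N,k}\in C^2(\bR;\bR^p)$. For a trial value $\vartheta$, the artificial trajectory of the $k$-th mode is
\[
V_k(t;\vartheta):=F_k(u_k(0))+\int_0^t\Big(\frac{\sigma_k^2}2F_k''(u_k(s))-(\vartheta\nu_k+\rho_k)u_k(s)F_k'(u_k(s))\Big)ds,
\]
and the TFE is
\[
\widetilde\theta_N:=\argmin_{\vartheta\in\bR}\sum_{k=1}^N\int_0^T|F_k(u_k(t))-V_k(t;\vartheta)|^2\,dt.
\]
We require the minimizer to be almost surely unique for large $N$. Weights, including zero weights, are absorbed in $F_k$.

For one mode put $f(z):=\frac{d}{dz}F(\bar\sigma z)$, and write $M,G,\tG$ for $M^f,G^f,\tG^f$. By It\^o's formula,
$F(u(t))-V(t;\vartheta)=M_{\mu t}+(\vartheta-\theta)(\nu/\mu)G_{\mu t}$. Therefore
\begin{equation}\label{eq:err}
\widetilde\theta_N-\theta=-\frac{\sum_{k\leq N}\nu_k\mu_k^{-2}A_k}{\sum_{k\leq N}\nu_k^2\mu_k^{-3}Z_k},
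\qquad A:=\int_0^n\ip{G_t}{M_t}\,dt,\qquad Z:=\int_0^n|G_t|^2\,dt.
\end{equation}

\begin{definition}
The function $f$ is \emph{$K$-tame} if every linear combination $g$ of its coordinates satisfies
\begin{equation}\label{eq:tame}
\int_0^n\|g^*(X_t)\|_8^2\,dt\leq K\int_0^n\|g(X_t)\|_2^2\,dt<\infty,\qquad
\|g^*(\cN)\|_8^2\leq K\|g(\cN)\|_2^2<\infty.
\end{equation}
A TFE is \emph{tame} if, for some $K$ and $k_0$, the functions $f_{N,k}$ are $K$-tame for all $N\geq k\geq k_0$. A \emph{corrected} TFE is an estimator $\psi_N(\widetilde\theta_N)$, where the $\psi_N$ are deterministic and nondecreasing, and $\psi_N(y)\to y$ for every $y$ near $\theta$.
\end{definition}

Corrections include projection onto a parameter interval and removal of a vanishing bias, as in \cite{CGH}. Tameness places no restriction on the size of the functions. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:poly}
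For every $q$ there is $K$ such that all polynomials of degree at most $q$ are $K$-tame, for all $x\in\bR$ and $n\geq1$.
\end{lemma}

\section{Main results}\label{sec:main}

The constants in \eqref{eq:IJ} come from the quadratic form
\begin{equation}\label{eq:q}
\mathsf q(\alpha,\beta):=\int_0^1\Big(\alpha(1-s)+\beta\,\frac{1-s^2}2\Big)^2ds
=\frac2{15}\Big(\beta+\frac{25}{16}\alpha\Big)^2+\frac{\alpha^2}{128}.
\end{equation}
Our main technical result bounds the correlation between the score and the contribution of one mode to the least squares equation. Its proof is in the Appendix.

\begin{proposition}\label{prop:one}
Fix $p$, $K$, $R\geq1$ and $\eta>0$. There are $n_0$ and $C$ with the following property. If $n\geq n_0$, $r\leq R$, $|\varepsilon|\leq1/n_0$ and $f$ is $K$-tame, then $Q:=A+\varepsilon Z$ satisfies
\begin{equation}\label{eq:one}
\|Q-\bE Q\|_4\leq C\sd(Q),\qquad
\Cov(Q,S)^2\leq\frac n2\Big(r+\frac56+\frac\chi{18}+\eta\Big)\Var Q.
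\end{equation}
If moreover $p=1$ and $r\leq1/n_0$, then $\Cov(Q,S)^2\leq\frac n2(\frac56+\eta)\Var Q$.
\end{proposition}

\subsection{The lower bound}

No consistency or limit law is assumed in the next theorem, and the functions and the correction may depend on $\theta$ and $u_0$.

\begin{theorem}[Minimax bound for TFEs]\label{thm:lower}
Assume \emph{(i)--(iii)}, and let $\widehat\theta_N$ be a corrected tame TFE. Put $\theta_h:=\theta+h/\sqrt{J_N}$. For every continuous nondecreasing $\ell:[0,\infty)\to[0,\infty)$,
\[
\lim_{\Lambda\to\infty}\liminf_{N\to\infty}\sup_{|h|\leq\Lambda}
\bE_{\theta_h}\,\ell\big(\sqrt{J_N}\,|\widehat\theta_N-\theta_h|\big)\geq\bE\,\ell(|\cN|).
\]
If $p=1$ and $u_0$ is uninformative, the same holds with $\frac56I_N$ in place of $J_N$.
\end{theorem}

\begin{proof}
\textit{Step 1.} Let $\delta_N\to0$, and let $E_N$ be either $\{\widetilde\theta_N\leq\theta+\delta_N\}$ or $\{\widetilde\theta_N<\theta+\delta_N\}$. We show that, for all $h,h'$,
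\begin{equation}\label{eq:test}
\limsup_{N\to\infty}|\bP_{\theta_h}(E_N)-\bP_{\theta_{h'}}(E_N)|\leq\bP(|\cN|\leq|h-h'|/2).
\end{equation}
We may pass to subsequences freely. By \eqref{eq:err}, $E_N$ is the event that $\sum_k\xi_k\geq0$, or $>0$, for the independent variables
\[
\xi_k:=\nu_k\mu_k^{-2}\big(A_k+\delta_N(\nu_k/\mu_k)Z_k\big).
\]
Fix $R$ and $\eta$. Call $k$ good if $k\geq k_0$, $n_k\geq n_0$ and $r_k\leq R$. By (ii), Proposition~\ref{prop:one} applies to all good modes when $N$ is large. By (iii), we can choose $m_N\to\infty$ with $m_N\max_{k\leq N}\omega_k=o(J_N)$. Remove the $m_N$ good modes with the largest $\sd(\xi_k)$, or all good modes if there are fewer. Let $s_N$ be the smallest standard deviation removed, and let $\mathcal K$ be the set of good modes that remain. Put
\[
U:=\sum_{k\in\mathcal K}(\xi_k-\bE\xi_k),\qquad U':=\sum_{k\leq N}\xi_k-U.
\]
Thus $U'$ depends only on the modes outside $\mathcal K$.

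Let $\lambda$ be the limiting share of $\mathcal K$ in the sum $J_N$. Let $\iota$ be the limit of the Fisher information of the other modes, divided by $J_N$. The removed modes and any fixed finite set of modes have information $o(J_N)$, while $1+r_k\leq(1+1/R)r_k$ for $r_k>R$. Hence $\iota\leq(1+1/R)(1-\lambda)$.

Suppose first that $\sd(U)>0$ and $s_N/\sd(U)\to0$. By the first bound in \eqref{eq:one} and by (iii), Lyapunov's theorem applies jointly to $U/\sd(U)$ and to the score of $\mathcal K$ divided by $\sqrt{J_N}$. Let $\tau$ be their limiting covariance. The second bound in \eqref{eq:one} and the Cauchy--Schwarz inequality give $\tau^2\leq(1+2\eta)\lambda$. By Lemma~\ref{lem:lan} and Le Cam's third lemma, $U/\sd(U)$ converges in law to $\cN+h\tau$ under $\bP_{\theta_h}$. The distribution functions converge uniformly and $U'$ is independent of $U$, so
\[
\bP_{\theta_h}(E_N)=\bP_{\theta_h}\big(\cN+h\tau+U'/\sd(U)\geq0\big)+o(1),
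\]
with $\cN$ independent of the data. The right side is the power of a test based on $\cN+h\tau$ and the modes outside $\mathcal K$. By Lemma~\ref{lem:lan}, this experiment is locally asymptotically normal with information $\tau^2+\iota\leq1+2\eta+1/R$. The total variation distance between its laws at $h$ and $h'$ therefore tends to
\begin{equation}\label{eq:tv}
\bP\big(|\cN|\leq\tfrac12|h-h'|\sqrt{\tau^2+\iota}\big).
\end{equation}

Suppose next that $0<\sd(U)=O(s_N)$. By \eqref{eq:one} and the Paley--Zygmund inequality, each removed mode satisfies $\bP(|\xi_k-y|>s_N/2)\geq c>0$ for all $y$. The Kolmogorov--Rogozin inequality gives $\bP(|U'|\leq\Lambda s_N)\leq C\Lambda/\sqrt{m_N}$ for $\Lambda\geq1$. Since $U/s_N$ is tight, $\bP(|U'|\leq|U|)\to0$, and by contiguity the same holds at $\theta_h$ and $\theta_{h'}$. Up to a negligible event, $E_N$ is then determined by the modes outside $\mathcal K$. This is also true if $\sd(U)=0$. In both cases \eqref{eq:tv}, with $\tau=0$, bounds the left side of \eqref{eq:test}. Letting $\eta\to0$ and $R\to\infty$ proves \eqref{eq:test}.

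If $p=1$ and $u_0$ is uninformative, require $r_k\leq1/n_0$ of good modes. The modes with $r_k>1/n_0$ have information $O\big((1+n_0)\sum_{k\leq N}\omega_kr_k\big)=o(I_N)$. The last assertion of Proposition~\ref{prop:one} now gives \eqref{eq:test} with $\frac56I_N$ in place of $J_N$.

\smallskip\noindent
\textit{Step 2.} Let $\Pi_N(t,h):=\bP_{\theta_h}(\widehat\theta_N\leq\theta_t)$. For fixed $t$ and large $N$, the set $\{y:\psi_N(y)\leq\theta_t\}$ is a half-line whose endpoint tends to $\theta$. So Step 1 applies to the event $\{\widehat\theta_N\leq\theta_t\}$. For $0<c<\Lambda$, a change of variables gives
\begin{align*}
\int_{-\Lambda}^\Lambda\bP_{\theta_h}\big(\sqrt{J_N}|\widehat\theta_N-\theta_h|<c\big)\,dh
&\leq\int_{-\Lambda}^\Lambda\big(\Pi_N(h+c,h)-\Pi_N(h-c,h)\big)\,dh\\
&\leq2c+\int_{-\Lambda+c}^{\Lambda-c}\big(\Pi_N(t,t-c)-\Pi_N(t,t+c)\big)\,dt.
\end{align*}
By \eqref{eq:test} and Fatou's lemma,
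\[
\liminf_{N\to\infty}\frac1{2\Lambda}\int_{-\Lambda}^\Lambda\bP_{\theta_h}\big(\sqrt{J_N}|\widehat\theta_N-\theta_h|\geq c\big)\,dh
\geq\Big(\bP(|\cN|\geq c)-\frac c\Lambda\Big)^+.
\]
Integrate against $d\ell(c)$, use Fatou's lemma again, and let $\Lambda\to\infty$.
\end{proof}

\subsection{Sharpness of the bound}

Let $P$ be a polynomial divisible by $y^6$, with $P(1)=1$, and put
\[
\Delta:=\int_0^1(P'(y)-2y)^2\,\frac{dy}y.
\]
We can make $\Delta$ arbitrarily small. Indeed, the multiples of $y^5$ are dense in $L^2((0,1),dy/y)$, and $P(1)=\int_0^1P'$ is a continuous functional of $P'$ in this space. We will fit
\begin{equation}\label{eq:F}
F_k(y)=\sqrt{\mu_k}\left(\vc_k\,\frac{y^2}{\sigma_k^2T}+\vd_k\,P\Big(\frac y{u_k(0)}\Big)\right),\qquad\vc_k,\vd_k\in\bR^p.
\end{equation}
The second term is omitted when $\vd_k=0$. It is negligible in equilibrium, and its purpose is to create a jump while $u_k(0)$ relaxes. For one mode, put $\va:=\vd+r\vc$ and
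\begin{equation}\label{eq:abD}
\alpha:=\ip\va\vc,\qquad\beta:=|\vc|^2,\qquad D:=|\va|^2+\alpha/2.
\end{equation}
The following expansion is also proved in the Appendix.

\begin{proposition}\label{prop:exp}
Fix $P$ and $R\geq1$. Let $f$ be the derivative of $\vc z^2/(2n)+\vd P(z/x)$. Suppose that $|\vc|=O(1)$, $|\vd|^2=O(1+r)$ and $D=O(r)$, that $\vc=0$ when $r>R$, and that $\vd=0$ when $\kappa<1/R$. With the convention $0/0=0$, put
\[
\mathsf z:=D+\frac\alpha2+\frac\beta3,\qquad
\mathsf v:=\mathsf q(\alpha,\beta)+\frac{D^2}r+\frac{\Delta\,(D-r(\alpha+\beta/2))^2}{2r}+\frac{(2+\Delta)^2|\vd|^4}\kappa.
\]
Then, as $n\to\infty$, uniformly in $r$, we have $\|A\|_4+\sd(Z)=O(\sqrt{n(1+r)})$ and
\[
\frac{\Var A}{2n}=\mathsf v+o(1+r),\qquad\frac{\Cov(A,S)}n=\mathsf z+o(1+r),\qquad\frac{\bE Z}n=\mathsf z+o(1+r).
\]
Up to an error $o(\sqrt{n(1+r)})$ in $L^2$, the variable $A-\bE A$ is the sum of a Wiener integral and an element of the second Wiener chaos with $L^4$ norm $O(\sqrt n)$.
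\end{proposition}

\begin{theorem}[Sharpness]\label{thm:upper}
Assume \emph{(i)--(iii)}, and let $\eta>0$. There are $\bR^2$-valued polynomials $F_k$ of bounded degree, and numbers $a_N\to0$ and $b_N>0$, all depending on $\theta$ and $u_0$ but not on $h$, such that $\limsup_NJ_Nb_N^2\leq1+\eta$ and
\begin{equation}\label{eq:clt}
\frac{\widetilde\theta_N+a_N-\theta_h}{b_N}\;\stackrel{d}{\longrightarrow}\;\cN\quad\text{under }\bP_{\theta_h},\ \text{uniformly for bounded }h.
\end{equation}
If $u_0$ is uninformative, the scalar functions $F_k(y)=\mathbf 1_{\{r_k\leq1\}}\sqrt{\mu_k}\,y^2/\sigma_k^2$ give \eqref{eq:clt} with $a_N\to0$ and $I_Nb_N^2\to6/5$.
\end{theorem}

\begin{proof}
\textit{Step 1.} Take any coefficients in \eqref{eq:F} that satisfy the hypotheses of Proposition~\ref{prop:exp} for large $k$, and for which $\sum_{k\leq N}\omega_k\mathsf z_k\asymp\sum_{k\leq N}\omega_k\mathsf v_k\asymp I_N$. Let $A_k,Z_k$ be as in that proposition, that is, without the factor $\sqrt{\mu_k}$ in \eqref{eq:F}. Then \eqref{eq:err} reads
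\[
\widetilde\theta_N-\theta=-\frac{\bar A}{\bar Z},\qquad\bar A:=\sum_{k\leq N}\frac{\nu_kA_k}{n_k},\qquad\bar Z:=\sum_{k\leq N}\frac{\omega_kZ_k}{n_k}.
\]
As in \cite{CGH}, set $a_N:=\bE\bar A/\bE\bar Z$ and $b_N:=\sd(\bar A)/\bE\bar Z$. Proposition~\ref{prop:exp} gives
\begin{equation}\label{eq:bN}
b_N^2\sim\frac2T\cdot\frac{\sum_{k\leq N}\omega_k\mathsf v_k}{\big(\sum_{k\leq N}\omega_k\mathsf z_k\big)^2}.
\end{equation}
It also gives $|\bE\bar A|\leq C\sum_{k\leq N}\sqrt{\omega_k(1+r_k)}=o(I_N)$ by (iii), and $\Var\bar Z=O(I_N)$ by (ii). Hence $a_N\to0$ and
\[
\widetilde\theta_N+a_N-\theta=-\frac{(\bar A-\bE\bar A)-a_N(\bar Z-\bE\bar Z)}{\bar Z}
=-\frac{\bar A-\bE\bar A}{\bE\bar Z}+o_{\bP}(b_N).
\]
Up to negligible errors, $\bar A-\bE\bar A$ and the full score $\mathcal S_N$ each consist of a Wiener integral and a second chaos part. The second chaos parts are sums of independent terms with $L^4$ norms $O(\sqrt{\omega_k})$. After division by $\sqrt{I_N}$, they have normal limits along subsequences, by (iii) and Lyapunov's theorem. The Peccati--Tudor theorem makes the limits of all four parts jointly normal. Finally,
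\[
\Cov\Big(-\frac{\bar A}{\bE\bar Z},\,\mathcal S_N\Big)=\frac{\sum_{k\leq N}\omega_k\Cov(A_k,S_k)/n_k}{\bE\bar Z}\longrightarrow1.
\]
Lemma~\ref{lem:lan} and Le Cam's third lemma, applied along convergent sequences $h_N$, prove \eqref{eq:clt}.

\smallskip\noindent
\textit{Step 2.} We choose the coefficients according to three cases.

If $r>R$, take $\vc=0$ and $|\vd|^2=r$. Then $\mathsf z=r$ and $\mathsf v=r(1+\Delta/2)+o(1)$.

If $r\leq R$ and $\kappa<1/R$, take $\vd=0$ and $|\vc|^2=5/2$. Here $r=O(n^{-1/2})$, so both $\mathsf z$ and $\mathsf v$ equal $5/6+o(1)$.

If $r\leq R$ and $\kappa\geq1/R$, take $\va,\vc\in\bR^2$ with
\[
|\vc|^2=\frac52+\frac{25}6\chi,\qquad\ip\va\vc=-\frac83\chi,\qquad|\va|^2=r+\frac43\chi,
\]
and put $\vd=\va-r\vc$. Such vectors exist because $\frac{64}9\chi^2\leq(\frac52+\frac{25}6\chi)\frac43\chi$ for $0\leq\chi\leq1$. Then $D=r$ and $\mathsf z=r+\frac56+\frac\chi{18}$. Moreover $2|\vd|^2/\sqrt\kappa=|\alpha|/\sqrt\kappa+O(n^{-1/2})$, and \eqref{eq:q} gives
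\[
\mathsf q(\alpha,\beta)+\frac{\alpha^2}\kappa=\frac56+\frac{\alpha^2}{128\chi}=\frac56+\frac\chi{18}.
\]
Thus $\mathsf v=\mathsf z(1+O(\Delta))+o(1)$.

In all three cases, for $\Delta\leq1$, both $\mathsf z$ and $\mathsf v$ equal $(r+\frac56+\frac\chi{18})(1+O(\Delta+1/R)+o(1))$, with an absolute constant in the $O$ term. Taking $\Delta$ small and $R$ large in \eqref{eq:bN} proves the first assertion.

For the scalar functions take $R=1$, $\vd=0$ and $\vc=\mathbf 1_{\{r\leq1\}}$. When $r\leq1$ we get $\mathsf z=\frac13+O(r)$ and $\mathsf v=\frac2{15}+O(r)$. If $u_0$ is uninformative, \eqref{eq:bN} yields $I_Nb_N^2\to6/5$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:poly}, the estimators $\widetilde\theta_N+a_N$ belong to the class covered by Theorem~\ref{thm:lower}. So, for bounded losses and $p\geq2$, the best local asymptotic efficiency in this class is $J_N/I_N$, and a third function per mode brings no gain. Since $I_N-J_N$ lies between $\frac19$ and $\frac16$ times $\frac T2\sum_{k\leq N}\omega_k$, this efficiency tends to one if and only if $\sum_{k\leq N}\omega_kr_k/\sum_{k\leq N}\omega_k\to\infty$.
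\end{remark}

\section{Examples}\label{sec:ex}

In both examples $\cA_0=0$, and $-\cA_1$ is the Dirichlet Laplacian on a smooth bounded domain in $\bR^d$. Thus $\nu_k\sim c_1k^{2/d}$, and (i)--(iii) hold.

\begin{example}
Let $\sigma_k=\sigma$, and let $u_0$ be any square integrable function. Then $\sum_kr_k<\infty$ and $\chi_k\leq C\sqrt{\kappa_k}\leq Ckr_k$. Kronecker's lemma gives $\sum_{k\leq N}\chi_k=o(N)$, so $J_N/I_N\to5/6$. For $d\geq2$, the estimator of \cite[Section 3]{CGH} has
\[
b_N^2\sim\frac{12\,\theta}{5TN^2}\sum_{k\leq N}\nu_k^{-1},
\]
which corresponds to efficiency $\frac56(1-4/d^2)$. By \eqref{eq:bN}, replacing $y^2$ with $\sqrt{\nu_k}\,y^2$ raises the efficiency to $5/6$ in every dimension, including $d=1$. By Theorem~\ref{thm:lower}, no tame choice of functions does better, whatever $p$ is.
\end{example}

\begin{example}
On $(0,\pi)$, let $\sigma_k=\sigma k^{-\gamma}$ and $u_0(y)=\pi-y$. Then $\nu_k=k^2$ and $u_k(0)=\sqrt{2\pi}/k$, so
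\[
r_k=\frac{2\pi}{\sigma^2T}\,k^{2\gamma-2},\qquad\kappa_k=\frac{4\pi^2\theta}{\sigma^4T}\,k^{4\gamma-2}.
\]
The best efficiency of a corrected tame TFE with $p\geq2$ is
\[
\lim_{N\to\infty}\frac{J_N}{I_N}=
\begin{cases}
5/6,&\gamma<1/2,\\[2pt]
\dfrac56+\dfrac1{18}\cdot\dfrac{\pi^2\theta}{\pi^2\theta+32\sigma^4T},&\gamma=1/2,\\[8pt]
8/9,&1/2<\gamma<1,\\[2pt]
1-\dfrac{\sigma^2T}{9(2\pi+\sigma^2T)},&\gamma=1,\\[8pt]
1,&\gamma>1.
\end{cases}
\]
For every $\gamma<1$ we have $I_N\sim TN^3/(6\theta)$, just as for $u_0=0$, and scalar tame functions cannot exceed $5/6$. For $1/2<\gamma<1$, the value $8/9$ is attained exactly, after removal of the bias $a_N$, by
\[
F_k(y)=k\left(\frac{5y^2}{\sigma_k^2T}-\frac{2y^6}{u_k^6(0)},\ \frac{y^6}{u_k^6(0)}\right).
\]
These functions do not involve $\theta$. They correspond to $P(y)=y^6$, $\vc=(5,0)$ and $\vd=(-2,1)$, for which $D=O(r)$. Since $r_k\to0$ and $\kappa_k\to\infty$, we get $\mathsf z_k\to10/3$ and $\mathsf v_k\to\mathsf q(-10,25)=25/2$. By \eqref{eq:bN}, $I_Nb_N^2\to9/8$.
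\end{example}

\section{Appendix}

\noindent\textit{Proof of Lemma~\ref{lem:poly}.}
The second bound in \eqref{eq:tame} follows from the equivalence of norms in finite dimension. It suffices to prove the first on each interval $[t_0,t_0+1]$, because $[0,n]$ is covered by such subintervals with overlap at most two. Put $y:=xe^{-t_0}$, $\bar y:=y/(1+|y|)$ and $\bar g(z):=g((1+|y|)z)$. The variable $W_s:=X_{t_0+s}/(1+|y|)$ has the law of
\[
\bar ye^{-s}+(1-|\bar y|)(1-e^{-2t_0-2s})^{1/2}\,\cN.
\]
Since $g^*(X_{t_0+s})\leq\bar g^*(W_s)$, its $L^8$ norm is at most a constant times the Euclidean norm of the coefficients of $\bar g$. The quadratic form $\bar g\mapsto\int_0^1\bE\bar g^2(W_s)\,ds$ depends continuously on $(\bar y,e^{-t_0})\in[-1,1]\times[0,1]$. It is positive definite at every point of this compact set, because the occupation measure of $W$ has infinite support. Hence it is uniformly positive definite. \hfill$\Box$

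\medskip
To prepare for Proposition~\ref{prop:one}, let $n\to\infty$ along a sequence with $r\leq R$, and put $L:=n^{1/8}$. The density $p_t$ of $X_t$ with respect to $\fm$ satisfies
\begin{equation}\label{eq:dens}
\|p_t\|_{L^2(\fm)}^2=(1-e^{-4t})^{-1/2}\exp\Big(\frac{x^2e^{-2t}}{1+e^{-2t}}\Big),\qquad
\|g(X_t)\|_4\leq\|p_t\|_{L^2(\fm)}^{1/4}\|g(\cN)\|_8.
\end{equation}
In particular, for large $n$,
\begin{equation}\label{eq:mix}
\|p_t-1\|_{L^2(\fm)}\leq e^{-L/2},\qquad t\geq L.
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $g=g_n$ be $C^1$ functions with values in a fixed Euclidean space, and suppose that $n\|g^*(\cN)\|_8^2=O(1)$. The following holds along a subsequence.

\emph{(a)} The functions $\sqrt n\,g$ converge in $L^4(\fm)$ to a continuous function $b$. Let $\varphi\in L^2(\fm)$ solve
\begin{equation}\label{eq:poisson}
z\varphi-\varphi'=zb-\fm(zb).
\end{equation}
The finite dimensional laws of $(M^g_{ns}-M^g_L,\tG^g_{ns}-\tG^g_L)_{0<s\leq1}$ converge to those of a Brownian motion $(\mathcal M,\mathcal G)$ with covariance matrix $2\fm((b,\varphi)\otimes(b,\varphi))$. These increments are asymptotically independent of $(X_t)_{t\leq L}$.

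\emph{(b)} If also $\int_0^n\|g^*(X_t)\|_8^2\,dt=O(1)$, then $M^g_L$ converges in law to a centered Gaussian vector, and $\tG^g_L-M^g_L\to0$ in $L^2$.
\end{lemma}

\begin{proof}
(a) The functions $\sqrt n\,g$ and their derivatives are bounded in $L^8(\fm)$. A subsequence converges locally uniformly, and hence in $L^4(\fm)$. By \eqref{eq:basic} and \eqref{eq:dens}, the interval $[L,2L]$ contributes $O(\sqrt{L/n})$ in $L^2$. The variables $X_L$ are tight. So, with probability tending to one, $(X_t)_{t\geq2L}$ can be coupled with a stationary solution that is independent of $(X_t)_{t\leq L}$. By \eqref{eq:mix}, this changes the centering of $G^g$ by $o(1)$.

For the stationary solution we may replace $g$ by $b/\sqrt n$. By the It\^o isometry and the spectral gap, the error in $L^2$ is at most $C\|(1+|z|)(\sqrt n\,g-b)\|_{L^2(\fm)}\to0$. It\^o's formula for a primitive of $\varphi$ shows that $\tG^b$ equals $M^\varphi$ up to tight boundary terms. The ergodic theorem and the martingale central limit theorem give (a).

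(b) Fix $\Lambda\geq1$ and put $t_\Lambda:=\log^+(|x|/\Lambda)$, which is less than $L$ for large $n$. Since $|x|e^{-t}\leq(1+|X_t|)(1+|X_t-xe^{-t}|)$, H\"older's inequality gives
\[
\|g'(X_t)\|_4\leq C\Lambda^{-1}e^{t-t_\Lambda}\|g^*(X_t)\|_8,\qquad t<t_\Lambda.
\]
For these $t$, the Gaussian Poincar\'e inequality yields $\sd((g_ig_j)(X_t))\leq C\Lambda^{-1}\|g^*(X_t)\|_8^2$ for any two coordinates of $g$. For $t\geq t_\Lambda$, \eqref{eq:dens} gives $\|g^*(X_t)\|_4\leq C_\Lambda n^{-1/2}(t\wedge1)^{-1/16}$. Letting $n\to\infty$ and then $\Lambda\to\infty$, we obtain
\[
\int_0^L\|g'(X_t)\|_2\,dt\to0,\qquad\int_0^L\sd((g_ig_j)(X_t))\,dt\to0.
\]
By the second relation, the bracket $\langle M^g\rangle_L$ converges in probability to a constant matrix along a subsequence. So $M^g_L$ has a Gaussian limit. If $\Psi'=g$, then It\^o's formula gives
\begin{equation}\label{eq:ito}
G^g_t-M^g_t=\Psi(x)-\Psi(X_t)+\int_0^tg'(X_v)\,dv.
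\end{equation}
At $t=L$ the integral tends to zero in $L^2$, and $\|\Psi(X_L)-\bE\Psi(X_L)\|_2\leq\|g(X_L)\|_2=O(n^{-1/2})$. This proves (b).
\end{proof}

\noindent\textit{Proof of Proposition~\ref{prop:one}.}
Consider any sequence with $n\to\infty$, $\varepsilon\to0$, $r\leq R$ and $K$-tame $f\not\equiv0$. By the usual argument by contradiction, it is enough to prove \eqref{eq:one} along a subsequence, with $C=O(1)$ and $\eta=o(1)$. For the last assertion we assume in addition that $r\to0$.

Normalize $f$ so that $\bE|M_n|^2=1$. By \eqref{eq:tame} and \eqref{eq:mix},
\begin{equation}\label{eq:equil}
\bE g^2(X_t)=(1+o(1))\,\fm(g^2),
\end{equation}
uniformly over $t\geq L$ and over linear combinations $g$ of the coordinates of $f$. Thus $n\fm(|f|^2)=O(1)$, and $f$ satisfies both hypotheses of Lemma~\ref{lem:gauss}. By \eqref{eq:basic}, $M_t$ and $\tG_t$ are bounded in $L^8$.

\smallskip\noindent
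\textit{Step 1: decomposition.} In this proof, put $\va:=\bE G_L$ and $\vc:=n\fm(zf)$, and define $\alpha,\beta,D$ by \eqref{eq:abD}. By the Cauchy--Schwarz inequality, $\vc$ and all the vectors $\bE G_t$ are $O(\sqrt n)$. By \eqref{eq:mix}, $\bE G_{ns}=\va+\vc s+o(1)$ uniformly for $L/n\leq s\leq1$. Since $L/\sqrt n\to0$,
\begin{equation}\label{eq:mean}
\int_0^1|\bE G_{ns}-\va-\vc s|\,ds\to0.
\end{equation}
Consequently, with an error $o(1)$ in $L^4$,
\begin{equation}\label{eq:dec}
\frac{Q-\bE Q}n=Q_1+(Q_2-\bE Q_2)+2\varepsilon\int_0^1\ip{\va+\vc s}{\tG_{ns}}\,ds+o(1),
\end{equation}
where
\[
Q_1:=\int_0^1\ip{\va+\vc s}{M_{ns}}\,ds,\qquad Q_2:=\int_0^1\ip{\tG_{ns}}{M_{ns}}\,ds.
\]
Let $f_0:=\ip{\va+\vc/2}f$, $f_1:=\ip\vc f$, and
\[
\varsigma^2:=1+\Var M^{f_0}_L+n\fm(f_0^2)+n\fm(f_1^2).
\]
By tameness and \eqref{eq:equil}, $f_0/\varsigma$ satisfies both hypotheses of Lemma~\ref{lem:gauss}, and $f_1/\varsigma$ satisfies the first. As $\int_0^1(s-\frac12)\,ds=0$, we have, in $L^4$,
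\begin{equation}\label{eq:Q1}
Q_1=\int_0^1M^{f_0}_{ns}\,ds+\int_{L/n}^1\Big(s-\frac12\Big)(M^{f_1}_{ns}-M^{f_1}_L)\,ds+o(1).
\end{equation}
So $\|Q_1\|_4=O(\varsigma)$, by \eqref{eq:basic} and \eqref{eq:dens}. The same argument with $\tG$ in place of $M$ shows that the term containing $\varepsilon$ in \eqref{eq:dec} is $o(\varsigma)$ in $L^4$.

We also have $Q_1=\sqrt2\int_0^n\ip{\mathbf y(t/n)}{f(X_t)}\,dB_t$, where $\mathbf y(s):=\va(1-s)+\vc(1-s^2)/2$. For $t\leq L$, $\mathbf y(t/n)=\va+\vc/2+o(1)$. With \eqref{eq:equil}, this gives
\begin{equation}\label{eq:varQ1}
\Var Q_1=\Var M^{f_0}_L+2n\int_0^1\fm\big(\ip{\mathbf y(s)}f^2\big)\,ds+o(\varsigma^2).
\end{equation}
Here $\ip{\mathbf y(s)}f=(1-s)f_0+\frac12s(1-s)f_1$. The two coefficients are linearly independent functions of $s$, so $1+\Var Q_1\asymp\varsigma^2$.

\smallskip\noindent
\textit{Step 2: orthogonality.} The function $z/\sqrt n$ satisfies both hypotheses of Lemma~\ref{lem:gauss}, and its martingale at time $n$ is $2S/\sqrt n$. Apply part (a) to $(f,f_0/\varsigma,f_1/\varsigma,z/\sqrt n)$, and part (b) to the same vector without $f_1/\varsigma$. By \eqref{eq:basic} and \eqref{eq:dens}, the increments of the corresponding processes between times $ns,ns'\geq L$ are $O(|s-s'|^{1/2})$ in $L^4$. The integrals in $Q_2$ and \eqref{eq:Q1} are thus uniformly approximated by Riemann sums, and $(Q_1/\varsigma,S/\sqrt n,Q_2)$ converges in law. It is bounded in $L^4$, so its covariances converge as well.

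The first two limits are linear functionals of one centered Gaussian family, and the third is an even functional of it. Therefore
\begin{equation}\label{eq:orth}
\Var(Q/n)=\Var Q_1+\Var Q_2+o(\varsigma^2),\qquad\Cov(Q/n,S)=\Cov(Q_1,S)+o(\varsigma\sqrt n).
\end{equation}
From now on $b,\varphi,\mathcal M,\mathcal G$ are the objects that Lemma~\ref{lem:gauss} associates with $f$, and $\Gamma$ is the limit of $M_L$. The limit of $Q_2$ is
\begin{equation}\label{eq:lim}
|\Gamma|^2+\int_0^1\ip\Gamma{\mathcal G_s+\mathcal M_s}\,ds+\int_0^1\ip{\mathcal G_s}{\mathcal M_s}\,ds.
\end{equation}
These three terms are uncorrelated, because $\Gamma$ is independent of $(\mathcal M,\mathcal G)$.

\smallskip\noindent
\textit{Step 3: the variance of \eqref{eq:lim} is positive.} This is clear if $\Gamma$ is not identically zero. Otherwise $b\neq0$, since our normalization gives $\bE|\Gamma|^2+2\fm(|b|^2)=1$. Let $E\subset\bR^p\times\bR^p$ be the span of the values of $(b,\varphi)$. The support of $(\mathcal M,\mathcal G)$ consists of all continuous paths in $E$ that start at zero.

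Suppose that the last term of \eqref{eq:lim} is almost surely constant. Then it vanishes on the whole support, and linear paths show that $\ip y{y'}=0$ for all $(y,y')\in E$. Expand $(b,\varphi)=\sum_j(\hat b_j,\hat\varphi_j)\mathrm{He}_j$ in the monic Hermite polynomials. The coefficients lie in $E$, so $\hat b_j\perp\hat\varphi_j$. Testing \eqref{eq:poisson} against $\mathrm{He}_{j+1}$ gives $\hat\varphi_j=\hat b_j+(j+2)\hat b_{j+2}$. Hence $(j+2)|\hat b_{j+2}|\geq|\hat b_j|$, and the numbers $t_j:=j!\,|\hat b_j|^2$ satisfy
\[
(j+3)\,t_{j+2}\geq(j+1)\,t_j.
\]
Some $t_j$ is positive, so $\sum_jt_j$ diverges. This contradicts $\sum_jt_j=\fm(|b|^2)<\infty$.

Thus $\Var Q_2$ is bounded away from zero. By \eqref{eq:orth}, $\Var(Q/n)\asymp\varsigma^2$. Since $\|Q-\bE Q\|_4=O(n\varsigma)$, the first bound in \eqref{eq:one} follows.

\smallskip\noindent
\textit{Step 4: the constant.} Let $S_L:=2^{-1/2}\int_0^LX_t\,dB_t$, $i:=\Var S_L$ and $\varrho:=2i/n$. Then $i\to\infty$ and $\varrho=r+O(L/n)$. In particular $\sqrt n\,\varrho-\sqrt\kappa\to0$. The It\^o isometry gives $\Cov(M_t,S)=\bE G_t$ and $\Cov(M_L,S_L)=\va$. By \eqref{eq:mean},
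\begin{equation}\label{eq:cov}
\Cov(Q_1,S)=\int_0^1|\va+\vc s|^2\,ds+o(\sqrt n)=D+\frac\alpha2+\frac\beta3+o(\sqrt n).
\end{equation}
The Cauchy--Schwarz inequality yields
\[
\Var M^{f_0}_L\geq\frac{D^2}i,\qquad
\fm\big(\ip{\mathbf y}f^2\big)\geq\frac{\ip{\mathbf y}\vc^2}{n^2},\qquad
\|\Cov M_L\|_{\mathrm{op}}\geq\frac{|\va|^2}i.
\]
Since $\Var|\Gamma|^2\geq2\|\Cov\Gamma\|_{\mathrm{op}}^2$, the last bound and \eqref{eq:lim} give $\Var Q_2\geq2|\va|^4/i^2-o(1)$. Recall that $2|\va|^2=2D-\alpha$. From \eqref{eq:varQ1}, \eqref{eq:orth} and Step 3 we conclude that
\begin{equation}\label{eq:form}
(1+o(1))\,\frac n2\Var(Q/n)\geq\mathsf V:=\mathsf q(\alpha,\beta)+\frac{D^2}\varrho+\frac{(2D-\alpha)^2}{n\varrho^2}.
\end{equation}
Put $\beta':=\beta+\frac{25}{16}\alpha$ and $t:=\sqrt{2/i}\to0$. Using \eqref{eq:q} and $(2D-\alpha)^2\geq(1-t)\alpha^2-4D^2/t$, we get
\[
\mathsf V\geq(1-t)\left(\frac2{15}\beta'^2+\Big(\frac1{128}+\frac1{n\varrho^2}\Big)\alpha^2+\frac{D^2}\varrho\right).
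\]
As $D+\frac\alpha2+\frac\beta3=D+\frac{\beta'}3-\frac\alpha{48}$, the Cauchy--Schwarz inequality gives
\[
\Big(D+\frac\alpha2+\frac\beta3\Big)^2\leq\Big(\varrho+\frac56+\frac1{18}\cdot\frac{n\varrho^2}{n\varrho^2+128}\Big)\frac{\mathsf V}{1-t}.
\]
The bracket on the right is $r+\frac56+\frac\chi{18}+o(1)$. Together with \eqref{eq:orth}, \eqref{eq:cov} and \eqref{eq:form}, this proves the second bound in \eqref{eq:one}.

Finally, let $p=1$ and $r\to0$. Then $\alpha(\alpha+\beta/2)=\beta D$. Unless $(\alpha,\beta,D)=0$, rescale this triple so that $\mathsf q(\alpha,\beta)+D^2/\varrho=1$. Now $D\to0$, and every limit point of $(\alpha,\beta)$ satisfies $\mathsf q\leq1$ and either $\alpha=0$ or $\alpha=-\beta/2$. On both lines $(\alpha/2+\beta/3)^2=\frac56\mathsf q(\alpha,\beta)$. Hence $(D+\alpha/2+\beta/3)^2\leq(\frac56+o(1))\mathsf V$, which proves the last assertion. \hfill$\Box$

\medskip
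\noindent\textit{Proof of Proposition~\ref{prop:exp}.}
Here $O(\cdot)$ denotes a bound in every $L^q$, uniform in $r$ and $t\leq n$. Write $X_t=xe^{-t}+X^\circ_t$, so that $X^\circ_t=O(1)$. If $\vd\neq0$, then $x^4=4n\kappa\geq4n/R$. In that case $\zeta:=|\vd|/|x|$ and $1/|x|$ are both $O(n^{-1/4})$. If $\vd=0$, put $\zeta:=0$ and omit all terms involving $P$. Since $y^6$ divides $P$,
\[
P^{(j)}(X_t/x)=P^{(j)}(e^{-t})+O\big(e^{-t}/|x|+|x|^{j-6}\big),\qquad j=0,1,2.
\]
Let $\Xi_t:=\int_0^tP'(X_v/x)\,dB_v$ and $\Xi:=\int_0^nP'(e^{-v})\,dB_v$. It follows that
\begin{equation}\label{eq:Xi}
\Xi_n-\Xi_t=O(e^{-t}+|x|^{-3}),\qquad\Xi_n-\Xi=O(1/|x|).
\end{equation}
Recall that $\vc\neq0$ only if $x^2\leq2Rn$. From the definition of $M$ and from \eqref{eq:ito},
\begin{align}
M_t&=\frac{\sqrt2}n\,\vc\int_0^tX_v\,dB_v+\frac{\sqrt2}x\,\vd\,\Xi_t=\frac{\sqrt2}x\,\vd\,\Xi+O(n^{-1/4}e^{-t}+n^{-1/2}),\label{eq:M}\\
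G_t-M_t&=\va+\vc\,t/n-\big(r\vc\,e^{-2t}+\vd\,P(e^{-t})\big)+O(n^{-1/4}e^{-t}+n^{-1/2}).\label{eq:Y}
\end{align}
The bracket in \eqref{eq:Y} is deterministic and $O(\sqrt{1+r}\,e^{-t})$, and $M_t=O(n^{-1/4})$. Hence
\[
\frac An=\int_0^1\ip{\va+\vc s}{M_{ns}}\,ds+2\zeta^2\Xi^2+O(\sqrt{1+r}\,n^{-3/4}).
\]
Let $w(s):=\alpha(1-s)+\beta(1-s^2)/2$. Then $\ip{\va+\vc/2}\vd=D-rw(0)=O(r)$. Insert the exact expression in \eqref{eq:M} into the integral. Use \eqref{eq:Xi} to replace $\Xi_{ns}$ first by $\Xi_n$ and then by $\Xi$; the second replacement costs $O(r/x^2)=O(1/n)$. Since $x/n=2r/x$, we arrive at
\begin{align*}
\frac An&=\frac{\sqrt2}x\int_0^n\Big(2De^{-t}+(D-rw(0))\big(P'(e^{-t})-2e^{-t}\big)\Big)dB_t\\
&\quad+\frac{\sqrt2}n\int_0^nw(t/n)X^\circ_t\,dB_t+2\zeta^2\Xi^2+O(\sqrt{1+r}\,n^{-3/4}),
\end{align*}
where the first term is absent if $x=0$. This gives the bound on $\|A\|_4$ and the chaos decomposition.

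Because $P(1)=1$, the functions $e^{-t}$ and $P'(e^{-t})-2e^{-t}$ are orthogonal in $L^2(0,\infty)$. Their squared norms are $\frac12$ and $\Delta$. Up to factors $1+o(1)$, the three terms above therefore have variances $2/n$ times
\[
\frac{D^2}r+\frac{\Delta(D-rw(0))^2}{2r},\qquad\mathsf q(\alpha,\beta),\qquad\frac{(2+\Delta)^2|\vd|^4}\kappa.
\]
The first term is uncorrelated with the other two. Moreover $\Cov(\Xi^2,\int_0^n\phi(t)X^\circ_t\,dB_t)=O(\sup|\phi|)$ for deterministic $\phi$, since $P'(e^{-t})$ is integrable. So the covariance of the last two terms is $o(1/n)$, and the formula for $\Var A$ follows. The covariances of the three terms with $S=2^{-1/2}\int_0^n(xe^{-t}+X_t^\circ)\,dB_t$ are $D$, $\int_0^1w=\alpha/2+\beta/3$ and $0$, each up to $o(1+r)$. This gives the formula for $\Cov(A,S)$.

Lastly, $Z=\int_0^n|G_t-M_t|^2\,dt+2A-\int_0^n|M_t|^2\,dt$. By \eqref{eq:M} and \eqref{eq:Y}, $Z/n$ differs by $O(\sqrt{(1+r)/n})$ from a deterministic number of the form $\int_0^1|\va+\vc s|^2\,ds+O((1+r)/n)$. The last integral equals $\mathsf z$, which proves the assertions about $Z$. \hfill$\Box$

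\medskip
For reference, we state three classical results in the form used in Section~\ref{sec:main}.

\begin{theorem}[Le Cam's third lemma, \cite{vdV}]
Suppose that $(U_N,\log d\mathbb Q_N/d\bP_N)$ converges in law under $\bP_N$ to a Gaussian vector $(U,Y)$ with $\bE Y=-\frac12\Var Y$. Then, under $\mathbb Q_N$, $U_N$ converges in law to $U+\Cov(U,Y)$.
\end{theorem}

\begin{theorem}[Kolmogorov--Rogozin inequality, \cite{Pe}]
For $s>0$, let $\mathcal Q(\xi):=\sup_y\bP(y\leq\xi\leq y+s)$. There is an absolute constant $C$ such that, for independent $\xi_1,\dots,\xi_m$,
\[
\mathcal Q(\xi_1+\dots+\xi_m)\leq C\Big(\sum_{k\leq m}(1-\mathcal Q(\xi_k))\Big)^{-1/2}.
\]
\end{theorem}

\begin{theorem}[Peccati--Tudor, \cite{PT}]
Consider a sequence of random vectors, each coordinate of which lies in a Wiener chaos of fixed order. If the covariance matrices converge and each coordinate converges in law to a normal variable, then the vectors converge in law to a Gaussian vector.
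\end{theorem}

\end{document}
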